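# Short Proofs and Corrected Statements for Two Facet-generating Procedures for the Maximum-impact Coloring Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ and $H$ be edge-disjoint graphs on a common vertex set, and let $C$ be a set of colors. The *maximum-impact coloring* problem seeks a proper $C$-coloring of $G$ with as many monochromatic edges of $H$ as possible. In 2019, Braga and Marenco gave two procedures that transform valid inequalities for the associated polytope, one splitting a color and the other growing an edge into a clique. They stated that, under technical hypotheses, both procedures preserve validity and, if $\chi(G)<|C|$, facets. We give short proofs under the same hypotheses, without constructing affinely independent points. The two validity theorems hold as stated. The two facet theorems are false as stated, and we prove necessary and sufficient conditions for their conclusions. The first procedure preserves every facet except those given by nonnegativity constraints for the split color. The second preserves a facet exactly when a linear independence condition holds, which is the case whenever some color is absent from the original inequality.

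*Keywords:* coloring, integer programming, facets, lifting.

## 1 Introduction

When lectures are allocated to classrooms, simultaneous lectures need different rooms, while lectures of one course should preferably share a room. Record the first requirement in a graph $G=(V,E_G)$ and the second in a graph $H=(V,E_H)$, with $E_G\cap E_H=\emptyset$, and regard the rooms as a set $C$ of colors. The *maximum-impact coloring* problem is to color $G$ properly with $C$ so as to maximize the number of edges of $H$ whose ends have the same color.

The polyhedral study of this problem was started by Braga, Delle Donne, Linfati and Marenco [2]. To explain the similarities among the facets found there, Braga and Marenco [3] proposed two procedures that turn small inequalities into larger ones. Their main result is that both procedures preserve validity (Theorems 3.2 and 3.5 of [3]) and facets (Theorems 3.3 and 3.6 of [3]). The proofs are outlined in [3], and the facet arguments build a family of affinely independent points for the new face out of such a family for the old one. There is also a journal version [4], whose text we have not been able to consult. Our comparisons and corrections refer to [3] only.

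Both operations have relatives for other polytopes. Koster, van Hoesel and Kolen [6] lift facets of partial constraint satisfaction polytopes by duplicating a value. Pironio [8] does the same for Bell polytopes, and Bärmann, Martin and Schneider [1] study a similar copying operation. Growing a vertex into a clique is a case of the substitution that Chvátal [5] studied for stable set polytopes.

In this work we examine the equations satisfied by the new face. This is the classical indirect method [7], and the way we use the uniqueness of a facet's equation is close to [8, Lemma 3]. For the first procedure it then suffices to rename a color. For the second it suffices to recolor one vertex and to exchange two twins. Our validity proofs follow the plan outlined in [3]. No result from the papers above is used in any proof.

The facet theorems of [3] cannot be proved literally, since each has a counterexample with at most three vertices. We therefore keep their hypotheses, including $\chi(G)<|C|$, and determine exactly when their conclusions hold.

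- The first procedure fails only when it splits the color $c$ of a facet $x_{vc}\ge 0$ into two or more colors.
- The second procedure fails exactly when the variables assigning new colors to vertices outside the clique are linearly dependent on the new face. This cannot happen if some color of $C$ is absent from the original inequality.

Section 2 recalls the formulation and proves three elementary lemmas. Section 3 proves the four theorems, numbered as in [3]. Section 4 gives the counterexamples, and Section 5 closes with some remarks.

## 2 Integer programming formulation

The model of [2] has a binary variable $x_{va}$ for each vertex $v$ and color $a$, indicating that $v$ receives $a$. It also has a binary variable $y_{uv}=y_{vu}$ for each $uv\in E_H$. It maximizes $\sum_{uv\in E_H}y_{uv}$ subject to

$$\sum_{a\in C}x_{va}=1\qquad \forall v\in V,\tag{1}$$

$$x_{ua}+x_{va}\le 1\qquad \forall uv\in E_G,\ a\in C,\tag{2}$$

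$$y_{uv}\le 1+x_{ua}-x_{va}\qquad \forall uv\in E_H,\ a\in C,\tag{3}$$

$$y_{uv}\le 1+x_{va}-x_{ua}\qquad \forall uv\in E_H,\ a\in C.\tag{4}$$

A *solution* is a binary vector satisfying (1)–(4). It is thus a proper coloring of $G$ together with a choice of $y$ in which only monochromatic edges may have value 1. We assume $V\neq\emptyset$.

**Definition 2.1** [2] The *maximum-impact coloring polytope* $P(G,H,C)$ is the convex hull of the solutions.

We identify an inequality $\pi x+\mu y\le\pi_0$ with the affine function $f=\pi x+\mu y-\pi_0$. The first lemma is the usual criterion for facets.

**Lemma 2.2** *Let $f\le0$ be valid for a polytope $P$ and induce a face $F\ne P$. Then $F$ is a facet if and only if every affine function vanishing on $F$ agrees on $P$ with a multiple of $f$.*

**Proof.** Restricted to $P$, these functions form a vector space of dimension $\dim P-\dim F$, and $f$ is a nonzero member of it. ∎

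Given a color $b$, call an affine function *$b$-reduced* if it contains no variable $x_{vb}$. Using (1) to eliminate these variables, we can make any affine function $b$-reduced without changing its values on the polytope. We say that a function *is zero* if all its coefficients and its constant term are 0. The next lemma is the routine computation of the dimension, and it shows that reduced forms are unique.

**Lemma 2.3** *If $\chi(G)<|C|$, then a $b$-reduced function vanishing on $P(G,H,C)$ is zero.*

**Proof.** Given a vertex $v$ and a color $a\ne b$, color $G$ without using $b$ so that $v$ receives $a$, and put $y=0$. Recoloring $v$ with $b$ shows that the coefficient of $x_{va}$ is 0. Given $uv\in E_H$, color $G$ without using $b$ and then recolor $u$ and $v$ with $b$, which is allowed because $uv\notin E_G$. Now $y_{uv}$ can take either value, so its coefficient is 0. The constant term is then 0 as well. ∎

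**Lemma 2.4** *Let $\chi(G)<|C|$, let $\pi x+\mu y\le\pi_0$ induce a facet $F$ of $P(G,H,C)$, and let $j$ be a vertex whose coefficients $\pi_{ja}$, $a\in C$, are not all equal. If a $b$-reduced function $g$ vanishes on $F$ and contains no variable $x_{ja}$, then $g$ is zero.*

**Proof.** By Lemmas 2.2 and 2.3, $g$ is $\alpha$ times the $b$-reduced form of $\pi x+\mu y-\pi_0$, for some $\alpha$. Hence $\alpha(\pi_{ja}-\pi_{jb})=0$ for all $a$, so $\alpha=0$. ∎

## 3 Facet-preserving procedures

The first procedure replaces one color by several. Its model case is the following.

**Example 3.1** [2,3] Replacing $c$ by a set $D$ of colors in $y_{uv}\le 1-x_{uc}+x_{vc}$ gives the *partitioned inequality* $y_{uv}\le 1-\sum_{d\in D}x_{ud}+\sum_{d\in D}x_{vd}$.

We write $x_C$ for the restriction of $x$ to the variables with colors in $C$.

**Procedure 1** [3] *Let $\pi x+\mu y\le\pi_0$ be valid for $P(G,H,C)$. Take $c\in C$ and a nonempty set $D$ of colors disjoint from $C$, and put $C'=(C\setminus\{c\})\cup D$. Let $A=\{v:\pi_{vc}\ne0\}$, let $B$ be the set of ends of the edges $uv\in E_H$ with $\mu_{uv}\neq0$, and let*
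$$I(x,y)=\{v\in A\cup B: y_{uv}=1\text{ for some }u\in B\}.$$
*Suppose that*

(i) *$I(x,y)$ is stable in $G$ for every solution $(x,y)$ of $(G,H,C')$;*

(ii) *for every such solution and every maximal stable set $I'$ of $G[A\cup B]$ containing $I(x,y)$, we have $\pi_{vc}\le0$ for all $v\in(A\cup B)\setminus I'$;*

(iii) *$\pi x_C+\mu y\le\pi_0$ is valid for $P(G,H,C\cup D)$.*

*The output, for the instance $(G,H,C')$, is*

$$\sum_{v\in V}\sum_{d\in D}\pi_{vc}x_{vd}+\sum_{v\in V}\sum_{a\in C\setminus\{c\}}\pi_{va}x_{va}+\mu y\le\pi_0.\tag{5}$$

In [3] the set $D$ also carries a linear order, which we do not need.

**Theorem 3.2** *Under the hypotheses of Procedure 1, inequality (5) is valid for $P(G,H,C')$.*

**Proof.** Let $(x,y)$ be a solution of $(G,H,C')$. We may assume that $y_{uv}=0$ whenever $\mu_{uv}=0$, so every edge with $y_{uv}=1$ has both ends in $I(x,y)$. By (i), $I(x,y)$ lies in a maximal stable set $I'$ of $G[A\cup B]$.

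Recolor with $c$ every vertex of $I'$ whose color is in $D$. The coloring remains proper, and the ends of an edge with $y_{uv}=1$ still share a color. We thus obtain a solution $(\bar x,y)$ of $(G,H,C\cup D)$.

A vertex $v$ whose original color is in $D$ contributes $\pi_{vc}$ to (5). Its contribution to $\pi\bar x_C$ is $\pi_{vc}$ if $v\in I'$. Otherwise it is $0\ge\pi_{vc}$, by (ii) or because $v\notin A$. All other contributions are unchanged. So the left side of (5) is at most $\pi\bar x_C+\mu y$, which is at most $\pi_0$ by (iii). ∎

**Theorem 3.3** *Assume the hypotheses of Procedure 1 and $\chi(G)<|C|$, and let $\pi x+\mu y\le\pi_0$ induce a facet $F$ of $P(G,H,C)$. Then (5) induces a facet of $P(G,H,C')$ if and only if $|D|=1$ or $F$ is not induced by any of the constraints $x_{vc}\ge0$, $v\in V$.*

**Proof.** If $|D|=1$ we have merely renamed a color, so let $|D|\ge2$. Let $F'$ be the face induced by (5). Fix $b\in C\setminus\{c\}$ and write $x^a=(x_{va})_{v\in V}$. The $b$-reduced forms of the two inequalities are

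$$f=w\cdot x^c+h\qquad\text{and}\qquad f'=\sum_{d\in D}w\cdot x^d+h.$$

Here $w_v=\pi_{vc}-\pi_{vb}$, and $h$ is an affine function of $y$ and of the $x^a$ with $a\in C\setminus\{b,c\}$. By Lemma 2.3, on either polytope we may compare $b$-reduced functions coefficient by coefficient. In particular $F'\neq P(G,H,C')$.

If $F$ is induced by $x_{vc}\ge0$, then $f$ is a nonzero multiple of $x_{vc}$, so $f'$ is a nonzero multiple of $\sum_{d\in D}x_{vd}$. Each $x_{vd}$ then vanishes on $F'$ without being a multiple of $f'$, so $F'$ is not a facet.

Suppose that $F$ is induced by no such constraint. We first check that $h$ is not zero. If it were, solutions in which a single vertex has color $c$ would give $w\le0$. For a vertex with $w_v<0$, the variable $x_{vc}$ would then vanish on $F$ and so be a multiple of $f$, which we have excluded.

Now let $g=\sum_{d\in D}w^d\cdot x^d+q$ be a $b$-reduced function vanishing on $F'$, where $q$ involves no color of $D$. For each $d\in D$, renaming $c$ as $d$ maps $F$ into $F'$. Hence $w^d\cdot x^c+q$ vanishes on $F$, and by Lemma 2.2 there is a number $\alpha_d$ with

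$$w^d=\alpha_d w,\qquad q=\alpha_d h.$$

As $h$ is not zero, all the $\alpha_d$ are equal. Thus $g$ is a multiple of $f'$, and $F'$ is a facet. ∎

The second procedure replaces an edge of $G$ by a clique.

**Example 3.4** [2,3] Let $ij\in E_G$ and $i\ell,j\ell\in E_H$. Replacing $\{i,j\}$ by a clique $K$ of $H$-neighbors of $\ell$ in $x_{\ell c}+y_{i\ell}+y_{j\ell}\le1+x_{ic}+x_{jc}$ gives $x_{\ell c}+\sum_{k\in K}y_{k\ell}\le1+\sum_{k\in K}x_{kc}$. Splitting $c$ then gives the *clique-partitioned inequality*.

**Procedure 2** [3] *Let $\pi x+\mu y\le\pi_0$ be valid for $P(G,H,C)$. Take an edge $ij\in E_G$ whose ends have the same closed neighborhood in $G$ and satisfy $N_H(i)=N_H(j)=\{\ell\}$. Take $c\in C$, an integer $p\ge1$, and a set $D$ of $p+1$ colors disjoint from $C$. Suppose that*

(i) *$\pi_{ic}=\pi_{jc}\ne0$, and $\pi_{ia}=\pi_{ja}=0$ for all $a\ne c$;*

(ii) *$\mu_{i\ell}=\mu_{j\ell}$;*

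(iii) *$\pi x_C+\mu y\le\pi_0$ is valid for $P(G,H,C\cup D)$.*

*Obtain $\hat G$ and $\hat H$ by adding $p$ new vertices. In $\hat G$ they are adjacent to one another, to $i$, and to all neighbors of $i$. In $\hat H$ they are adjacent only to $\ell$. Let $K$ consist of $i$, $j$ and the new vertices, and let $W=V\setminus\{i,j\}$. The output, for the instance $(\hat G,\hat H,C\cup D)$, is*

$$\sum_{k\in K}(\pi_{ic}x_{kc}+\mu_{i\ell}y_{k\ell})+\sum_{v\in W}\sum_{a\in C}\pi_{va}x_{va}+\sum_{uv\in E_H\setminus\{i\ell,j\ell\}}\mu_{uv}y_{uv}\le\pi_0.\tag{6}$$

The graphs $\hat G$ and $\hat H$ are called $G[i,p]$ and $H(i,p)$ in [3]. Put $P=P(G,H,C)$ and $\hat P=P(\hat G,\hat H,C\cup D)$, and write (6) as $\hat f\le0$. Every permutation of $K$ preserves both $\hat P$ and $\hat f$.

Since $K$ is a clique, at most one of its vertices has color $c$, and at most one has the color of $\ell$. Hence every solution satisfies

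$$\sum_{k\in K}(x_{kc}+y_{k\ell})\le2.\tag{7}$$

Call $k\in K$ *idle* in a solution if $x_{kc}=y_{k\ell}=0$.

**Theorem 3.5** *Under the hypotheses of Procedure 2, inequality (6) is valid for $\hat P$.*

**Proof.** Given a solution, by (7) we may permute $K$ so that all new vertices are idle. Deleting them leaves a solution of $(G,H,C\cup D)$ at which $\pi x_C+\mu y$ equals the left side of (6). Now apply (iii). ∎

**Theorem 3.6** *Assume the hypotheses of Procedure 2 and $\chi(G)<|C|$, and let $\pi x+\mu y\le\pi_0$ induce a facet $F$ of $P$. Then the face $\hat F$ induced by (6) is a facet of $\hat P$ if and only if no nonzero function of the form*

$$r=\sum_{v\in W}\sum_{d\in D}\gamma_{vd}x_{vd}\tag{8}$$

*vanishes on $\hat F$. In particular, $\hat F$ is a facet in each of the following cases:*

(a) *some color $e\in C$ has $\pi_{ve}=0$ for all $v\in V$;*

(b) *$\pi x_C+\mu y\le\pi_0$ still induces a facet when one new color is added to $(G,H,C)$.*

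**Proof.** To *extend* a solution of $(G,H,C)$, give the new vertices distinct colors from $D$ and set their $y$-variables to 0. This leaves one color of $D$ unused, and we may choose which. An extension lies in $\hat F$ exactly when the original solution lies in $F$. Fix a solution $z^*\in P\setminus F$ and an extension $\hat z^*$ of it. By (i), Lemma 2.4 applies to $F$ and the vertex $j$.

Some solution in $F$ has $i$ idle. Otherwise, by symmetry, neither $i$ nor $j$ would be idle in any solution in $F$. Then (7), applied to extensions, would force $x_{ic}+y_{i\ell}-1$ to vanish on $F$, contrary to Lemma 2.4. Fix such a solution $z$, and let $b\ne c$ be the color of $i$ in it.

*Claim. Every affine function $g$ vanishing on $\hat F$ agrees on $\hat P$ with $\alpha\hat f+r$, for some number $\alpha$ and some $r$ of the form (8).*

Subtract a multiple of $\hat f$ so that $g(\hat z^*)=0$, and pass to the $b$-reduced form $g=\lambda x+\nu y+\lambda_0$. We show in three steps that this function has the form (8).

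1. Given $d\in D$, extend $z$ leaving $d$ unused, and then recolor $i$ with $d$. Since $i$ is idle, both points lie in $\hat F$, so $\lambda_{id}=\lambda_{ib}=0$. Permuting $K$ in these two points gives $\lambda_{kd}=0$ for all $k\in K$ and $d\in D$.

2. Let $g_0$ consist of $\lambda_0$ and the terms of $g$ whose variables belong to the instance $(G,H,C)$. By step 1, the value of $g_0$ at a solution equals the value of $g$ at any extension of it. So $g_0$ vanishes on the facet $F$ and at $z^*$, hence on all of $P$. By Lemma 2.3, $g_0$ is zero.

3. Let $k$ be a new vertex. Extend any solution $(x,y)\in F$ and exchange $i$ with $k$. The resulting point lies in $\hat F$, and by steps 1 and 2 the value of $g$ there is
$$\sum_{a\in C}\lambda_{ka}x_{ia}+\nu_{k\ell}y_{i\ell}.$$
This $b$-reduced function of $(x,y)$ therefore vanishes on $F$. By Lemma 2.4 it is zero, so $\nu_{k\ell}=0$ and $\lambda_{ka}=0$ for all $a\in C$.

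Only the terms in (8) remain, which proves the claim.

The function $r$ in the claim vanishes on $\hat F$. If this forces $r$ to be zero, then $\hat F$ is a facet by Lemma 2.2. Conversely, suppose that $\hat F$ is a facet. Since $\chi(\hat G)\le\chi(G)+p<|C\cup D|$, Lemma 2.4 applies to $\hat F$ and $j$. Every function (8) is $c$-reduced and contains no variable of $j$, so it is zero if it vanishes on $\hat F$.

Finally, assume (a) or (b), let a function $r$ of the form (8) vanish on $\hat F$, and fix $d\in D$. Put $C_d=(C\setminus\{e\})\cup\{d\}$ in case (a), where $e\neq c$ by (i), and put $C_d=C\cup\{d\}$ in case (b). In both cases the original inequality, with coefficient 0 on every $x_{vd}$, induces a facet $F_d$ of $P(G,H,C_d)$. Give the new vertices the $p$ colors of $D\setminus\{d\}$ and set their $y$-variables to 0. This turns each solution in $F_d$ into one in $\hat F$, so $\sum_{v\in W}\gamma_{vd}x_{vd}$ vanishes on $F_d$. This $c$-reduced function is zero by Lemma 2.4. As $d$ was arbitrary, $r$ is zero. ∎

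Even when (6) does not induce a facet, only the coefficients of the variables in (8) need to change.

**Corollary 3.7** *Assume the hypotheses of Procedure 2 and $\chi(G)<|C|$, and let $\pi x+\mu y\le\pi_0$ induce a facet of $P$. Then $\hat f+r\le0$ induces a facet of $\hat P$ for some $r$ of the form (8).*

**Proof.** The face $\hat F$ is the intersection of the facets containing it, so one of them, induced by $g\le0$ say, misses $\hat z^*$. By the claim, $g=\alpha\hat f+r$ on $\hat P$. At $\hat z^*$ both $g$ and $\hat f$ are negative and $r$ is 0. Hence $\alpha>0$, and we may divide by $\alpha$. ∎

## 4 Counterexamples

Theorems 3.3 and 3.6 of [3] assert that (5) and (6) induce facets whenever the hypotheses of the procedure hold, $\chi(G)<|C|$, and the original inequality induces a facet. The following instances show that the exceptions found in Section 3 do occur.

**Example 4.1** Let $V=\{v\}$, $C=\{1,2\}$, $c=1$ and $D=\{3,4\}$. The polytope $P(G,H,C)$ is a segment, and $-x_{v1}\le0$ induces a facet of it. We have $\chi(G)<|C|$. The hypotheses of Procedure 1 hold because $I(x,y)$ is always empty, $\pi_{v1}<0$, and the inequality is valid for any larger set of colors. The output is $-x_{v3}-x_{v4}\le0$. It induces a vertex of the triangle $P(G,H,C')$, which is not a facet.

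**Example 4.2** Let $V=\{i,j,\ell\}$, $E_G=\{ij\}$, $E_H=\{i\ell,j\ell\}$, $C=\{1,2,3\}$ and $c=1$. Then $\chi(G)<|C|$, and $\dim P=8$ by Lemma 2.3. Consider

$$x_{i1}+x_{j1}+x_{\ell1}+x_{\ell2}+x_{\ell3}\le2.\tag{9}$$

On $P$ this is equivalent to $x_{i1}+x_{j1}\le1$, so it induces a proper face. Listing the colors of $(i,j,\ell)$, this face contains the six solutions

$$(1,2,1),\ (1,3,1),\ (2,1,1),\ (3,1,1),\ (1,2,2),\ (1,2,3)$$

with $y=0$. It also contains $(1,2,1)$ with $y_{i\ell}=1$ and $(2,1,1)$ with $y_{j\ell}=1$. Each of these eight points has a nonzero coordinate that is zero in all earlier ones, so the face is a facet.

Inequality (9) satisfies (i)–(iii) of Procedure 2 for every $p\geq1$. The output is the sum of the valid inequalities $\sum_{k\in K}x_{k1}\le1$ and $x_{\ell1}+x_{\ell2}+x_{\ell3}\le1$. Its face therefore satisfies $x_{\ell d}=0$ for all $d\in D$, and it is not a facet by Theorem 3.6.

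The cause of this failure is that adding one of the equations (1) to an inequality leaves its face in $P$ unchanged, whereas that equation no longer holds once colors are added.

## 5 Conclusions

Both facet theorems follow from the fact that a facet satisfies essentially one equation besides (1). In Procedure 1, hypotheses (i)–(iii) serve only to establish validity, so the conclusion of Theorem 3.3 holds whenever they are replaced by the validity of (5). Likewise, hypothesis (iii) of Procedure 2 may be replaced in Theorem 3.6 by the validity of (6).

The corrections do not affect the derivations of the partitioned and clique-partitioned inequalities in [3]. There, Procedure 1 is applied to inequalities with $\mu\ne0$, which are never exceptional in Theorem 3.3. Procedure 2 is applied to an inequality involving a single color, which falls under Theorem 3.6(a).

The exact condition in Theorem 3.6 refers to the new face, while the sufficient conditions (a) and (b) refer only to the original graphs. We leave open whether an exact condition can be stated as simply as (a) or (b).

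## References

[1] Bärmann, A., A. Martin, and O. Schneider, *The bipartite Boolean quadric polytope with multiple-choice constraints*, arXiv:2009.11674 (2020).

[2] Braga, M., D. Delle Donne, R. Linfati, and J. Marenco, *The maximum-impact coloring polytope*, International Transactions in Operational Research **24** (2017), 303–324.

[3] Braga, M., and J. Marenco, *Facet-generating procedures for the maximum-impact coloring polytope*, Electronic Notes in Theoretical Computer Science **346** (2019), 199–208.

[4] Braga, M., and J. Marenco, *Facet-generating procedures for the maximum-impact coloring polytope*, Discrete Applied Mathematics (2022).

[5] Chvátal, V., *On certain polytopes associated with graphs*, Journal of Combinatorial Theory, Series B **18** (1975), 138–154.

[6] Koster, A., S. van Hoesel, and A. Kolen, *The partial constraint satisfaction problem: Facets and lifting theorems*, Operations Research Letters **23** (1998), 89–97.

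[7] Nemhauser, G., and L. Wolsey, "Integer and Combinatorial Optimization", Wiley, 1988.

[8] Pironio, S., *Lifting Bell inequalities*, Journal of Mathematical Physics **46** (2005), 062112, arXiv:quant-ph/0503179.
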